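\documentclass[aps,prl,twocolumn,amsmath,amssymb,showpacs]{revtex4}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\Cov}{\mathop{\rm Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Price of Suppressing Critical Fluctuations\\ in a Random-Walk Model of Network Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A critically loaded buffer of capacity $L$, driven by a simple random walk, loses data with a variance-to-mean ratio that grows to order $L$. We find how far this ratio can be reduced by an arbitrary stationary rule for discarding data. Keeping it bounded on all time windows requires raising the mean loss rate by a factor $(1+o(1))\ln L$, even if all future arrivals are known, and this factor is sufficient. If the mean may be raised by a factor $K$, with $1\le K\le2\ln L$, the best ratio attainable on all windows without knowledge of the future is of order $1+Le^{-K}/K$. For large $K$ in this range and rules that see a fixed multiple $\tau\ne1$ of the buffer filling time ahead, we obtain the optimum with its exact constant, which is halved as $\tau$ passes through one.
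\end{abstract}

\pacs{64.60.Ht, 05.40.Fb, 89.20.Hh}

\maketitle

A finite store fed by a random flow must sometimes turn part of that flow away. In a packet-switched network the timing of such losses matters as well as their number, since senders treat them as a signal to slow down. Yurkevich, Lerner, Stepanenko and Constantinou \cite{YLSC} studied this timing in a random-walk model of a buffer of capacity $L$. At the critical load they found that the `compressibility' $\chi_N$, the variance-to-mean ratio of the losses in $N$ steps, grows as $\sqrt N$ and saturates at $2L/3$. The same behavior appears in a continuum model \cite{SCYL}. Related fluctuations have been calculated for reflected Brownian motion \cite{Williams} and for the output of critical queues \cite{NW}.

In these works data are discarded only when the buffer is full, a rule known as tail drop. A router may also discard early, as in random early detection \cite{FJ}. Loss statistics have been worked out for particular rules of this kind \cite{Bonald}, but such calculations do not tell us what the best rule can achieve.

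Two lines of work come close to this question. Admission control with knowledge of future arrivals has been optimized for mean costs such as delay \cite{SSX}. For a path that must stay within a fixed distance of a Brownian motion, Lifshits and Setterqvist \cite{LS} studied the least mean squared velocity, with and without knowledge of the future, and Lifshits and Podchishchailov \cite{LP} found its exact value in the former case. That quantity is an analog of the loss variance in a vanishingly short window. We know of no earlier lower bound on the compressibility that covers all rules with a given mean loss rate.

In this Letter we prove such bounds for the critical model of Ref.~\cite{YLSC} and construct rules that match them. The two signs of criticality turn out to have very different prices. The $\sqrt N$ law at $N\ll L^2$ is removed by any fixed relative increase of the mean loss rate. Removing the divergence of the compressibility with $L$ costs a factor $\ln L$, whatever memory or foresight the router has.

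The model is as follows. The variables $\eta_n=\pm1$, $n\in\mathbb Z$, are independent and unbiased, and $\eta_n=1$ means that a packet arrives. The queue length obeys
\begin{equation}\label{model}
\ell_n=\max(0,\ell_{n-1}+\eta_n-d_n)\in\{0,\dots,L\},
\end{equation}
where $d_n\in\{0,1\}$ is the number of discarded service units and $d_n=0$ unless $\eta_n=1$. A \emph{rule} is any jointly stationary process $(\eta_n,d_n,\ell_n)$ of this form. It has \emph{lookahead} $W$ if $(\eta_k)_{k>n}$ is independent of the information $\cG_n$ generated by $(\eta_k)_{k\le n}$ and $(d_k,\ell_k)_{k\le n-W}$. Rules with $W=0$ are \emph{causal}, and $W=\infty$ imposes no restriction. We put
\[
\mu=\av{d_n},\qquad \cL_N=\sum_{n=1}^Nd_n,\qquad
\chi_N=\frac{\Var\cL_N}{\mu N}.
\]
Tail drop has $\mu=1/[2(L+1)]$. Our main quantity is
\begin{equation}
\chi_*(K,W)=\inf\,\sup_{N\ge1}\chi_N ,
\end{equation}
where the infimum is over rules with lookahead $W$ and $\mu\le K/2L$. It measures how close to Poissonian the losses can be kept on all time scales at once. Write
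\[
\Xi=Le^{-K}/K,\qquad T=2L^2/K .
\]
We will see that $T$ is the time in which a typical fluctuation causing overflow fills the buffer. Below, $\asymp$ means equality up to absolute constant factors. We prove three statements.

(i) \emph{Let $\Delta\ge0$ and $\Delta+\sqrt N\le L/80$. Among causal rules with $\mu\le1/[2(L+1-\Delta)]$,}
\begin{equation}\label{R1}
\inf\chi_N\asymp1+\frac{N}{\Delta+\sqrt N}.
\end{equation}

(ii) \emph{For large $L$ and $1\le K\le2\ln L$ one has $\chi_*(K,0)\asymp1+\Xi$. As $K\to\infty$, uniformly in $L\ge e^{K/2}$,}
\begin{equation}\label{R2}
\begin{aligned}
\chi_*(K,0)&\ge(1-o(1))\max\{1,\Xi/11\},\\
\chi_*(K,0)&\le(1+o(1))\bigl(1+\sqrt{2\Xi}\,\bigr)^2 .
\end{aligned}
\end{equation}

(iii) \emph{In the same limit, for $W=\lfloor\tau T\rfloor$ with fixed $\tau\ne1$,}
\begin{equation}\label{R3}
\begin{gathered}
\chi_*(K,W)=(1+o(1))\max\Bigl\{1,\frac{C_\tau\,\Xi}{\ln^2K}\Bigr\},\\
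C_\tau=\begin{cases}2\pi^2,&0<\tau<1,\\ \pi^2,&1<\tau\le\infty .\end{cases}
\end{gathered}
\end{equation}

Since $\chi_*$ is nonincreasing in $W$, it follows that for every lookahead and fixed $0<\kappa\le1$,
\[
\chi_*(\kappa\ln L,W)=L^{1-\kappa+o(1)} .
\]
For fixed $B>1$, the threshold value of $K$ beyond which $\chi_*\le B$ is $\ln L-\ln\ln L+O(1)$ for causal rules. In the setting of (iii) it is
\[
\ln L-\ln\ln L-2\ln\ln\ln L+\ln(C_\tau/B)+o(1).
\]

In the proofs, intervals $I=(s,t]$ consist of integers, $S(I)=\sum_{n\in I}\eta_n$, and $\|Z\|=\av{Z^2}^{1/2}$. Constants $C,c>0$ do not depend on $K$, $L$ or $N$. By Doob's inequality, the range of the walk $S$ over $N$ steps has mean at most $4\sqrt N$.

We begin with the lower bound in (i). For a causal rule let $P_k=\Pr(\ell_0=k)$ and $D_k=\Pr(\ell_0=k,d_1=1)$. Balancing the flow between $k$ and $k+1$ gives $P_k/2-D_k=P_{k+1}/2$, with $P_{L+1}=0$. Hence $P_k=2\sum_{j\ge k}D_j\le2\mu$. Summing over $k$ yields
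\[
\sum_j(L-j)D_j=\mu(L+1)-\tfrac12\le\mu\Delta .
\]
At least half of the loss rate therefore comes from states with $L-\ell\le2\Delta$. Let $A$ be the event that such a state occurs at some time $0\le n<N$. The increase $\ell_n-\ell_0$ is at most the range of $S$, which is independent of $\ell_0$, so that
\[
\Pr(A)\le2\mu(2\Delta+1+4\sqrt N)\le10\mu(\Delta+\sqrt N).
\]
From $\mu N/2\le\av{\cL_N1_A}\le\|\cL_N\|\Pr(A)^{1/2}$ and $\mu\le1/L$ we get
\[
\chi_N\ge\frac{N}{40(\Delta+\sqrt N)}-\mu N
\ge\frac{N}{80(\Delta+\sqrt N)}\ge\mu N .
\]
Every rule also has $\chi_N\ge1-\mu N$, because $\cL_N^2\ge\cL_N$. Thus $\chi_N\ge1/2$ here, which completes the bound. The case $N=1$ of the same inequality gives the term $1$ in the lower bounds of (ii) and (iii).

For the upper bounds in (i) and (ii), first let each arrival suffer a discard independently with probability $2m\ge0$, and apply tail drop to the rest. Let $\bar e$ be the rate of overflows, that is, of discards made by tail drop. An overflow leaves the Markov chain $\ell_n$ at $L$. Couple a copy started at $L$ with a stationary copy. Their gap never grows, it shrinks at each overflow of the upper copy alone, and it vanishes when the upper copy reaches $0$. So the upper copy has at most $\min(L,S^*)$ extra overflows in $N$ steps, where $S^*$ is the maximum of the free thinned walk over these steps. Summing covariances, we obtain
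\begin{equation}\label{over}
\Var(\text{overflows})\le N\bar e\,[1+2\min(L,\av{S^*})].
\end{equation}
For $m=0$ this gives $\chi_N\le1+\min(2L,4\sqrt N)$, which proves (i) when $\Delta\le\sqrt N$.

If $\Delta>\sqrt N$, take $h=\lfloor\Delta\rfloor$ and $P_k\propto\min(h,L+1-k)^2$. In state $k$, discard at an arrival with probability $p_k=1-P_{k+1}/P_k$. (A density vanishing quadratically at the wall also arises in the pursuit problem of Ref.~\cite{LS}.) Then $P_k$ is stationary and $\mu=P_0/2\le1/[2(L+1-h)]$. With $j=L+1-k$, we have $p_k\le2/j$ and $P_k=2\mu j^2/h^2$ for $j\le h$, while $p_k=0$ otherwise. Hence $\av{(p_\ell/2)^2}\le2\mu/h$. The variables $d_n-p_{\ell_{n-1}}/2$ are martingale differences of variance at most $\mu$. It follows that $\chi_N\le2+4N/h$, and (i) is proved.

From now on $K\to\infty$ and $L\ge e^{K/2}$. We may assume that $M=2L/K$ is an integer. For lower bounds, replace it by $\lfloor2L/K\rfloor$, and for upper bounds by $\lceil2L/(K-1/K)\rceil$. Either choice changes $K$ by $o(1)$, and the second leaves room for a relative excess $O(e^{-K/2})$ in $\mu$. We set $m=1/M$ and note that
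\[
2mL=K,\quad T=LM=KM^2/2,\quad M\ge e^{K/3}.
\]

The thinned queue has $P_k\propto q^k$ with $q=1-2m$. Therefore $\bar e=mq^{L+1}/(1-q^{L+1})\le m/(e^K-1)$ and $\av{S^*}\le q/(1-q)$. By Eq.~(\ref{over}), the overflows have variance at most $N/(e^K-1)$. The early discards have variance at most $mN$. Adding standard deviations gives the upper bound in Eq.~(\ref{R2}). For bounded $K$, statement (ii) will follow from Eq.~(\ref{R2}), monotonicity in $K$, and the bound $1+2L$ for tail drop.

The remaining bounds rest on a description of the rare fluctuations that a steady discard rate $m$ cannot absorb. Let $X(I)=S(I)-m|I|$. Since $\cosh x\le e^{x^2/2}$,
\begin{equation}\label{mgf}
\av{e^{2m\phi(\eta-m)}}\le e^{2m^2(\phi^2-\phi)} .
\end{equation}
Taking $\phi=1$ and using the maximal inequality, we see that both $Q_n=\sup_{s\le n}X(s,n]$ and $X_n^*=\sup_{t\ge n}X(n,t]$ exceed $x\ge0$ with probability at most $e^{-2mx}$. It is classical that a large rise of such a walk is nearly linear \cite{Asmussen}. We need a version that is uniform as $m\to0$, and we derive it here.

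Put $\lambda=\lceil\ln^2K\rceil$, $\gamma=K^{-1/4}$ and $a=8\lambda M^2=o(T)$. The symbol $\cE$ stands for any bound of the form $K^Ce^{-K-2\lambda}$. This is smaller than $e^{-K}$ by more than any power of $K$. Call $I=(s,t]$ \emph{high} if $X(I)\ge L-\lambda M$, and \emph{regular} if
\begin{equation}\label{reg}
\begin{gathered}
\bigl||I|-T\bigr|\le\gamma T,\qquad X(I)\le L+\lambda M,\\
X(s,k]\le m(k-s)+\gamma L\quad(k\in I).
\end{gathered}
\end{equation}
Two intervals are \emph{close} if their symmetric difference has at most $a$ points. Divide time into cells of $M^2$ steps. A cell is \emph{good} if all high intervals ending within $10T$ of it are regular and pairwise close. We claim that
\begin{equation}\label{bad}
\Pr(\text{a given cell is not good})\le\cE .
\end{equation}

To see this, let $\phi=c_11_{I_1}+c_21_{I_2}$, where $0\le c_i\le2$ and the endpoints lie on the grid of cells. The probability that $c_1X(I_1')+c_2X(I_2')\ge x$ for some intervals with endpoints within $M^2$ of those of $I_1,I_2$ is at most
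\begin{equation}\label{chern}
C\exp\Bigl[-2mx+2m^2\sum_n(\phi_n^2-\phi_n)\Bigr].
\end{equation}
Indeed, Eq.~(\ref{mgf}) applies to the steps farther than $M^2$ from the four endpoints. The other steps are independent of these and form at most four intervals of length $O(M^2)$. Their contribution is at most a constant times the sum of the ranges of $S$ there, and $\av{e^{Cm\times\text{range}}}=O(1)$.

We apply Eq.~(\ref{chern}) to each way in which a high interval, or a pair of them, can spoil the cell. In each case $x$ is the lower bound that the violation implies. Up to $O(1)$, the exponents are bounded as follows:
\begin{center}
\begin{tabular}{lll}
violation&$\phi$&exponent $+\,K$\\ \hline
too short&$(1+\gamma/2)1_I$&$4\lambda-\sqrt K/4$\\
too long&$(1-\gamma/4)1_I$&$2\lambda-\sqrt K|I|/16T$\\
too high&$1_I$&$-2\lambda$\\
too steep&$1_I+\frac\gamma41_{(s,k]}$&$2\lambda-\sqrt K/8$\\
not close&$\frac12(1_I+1_{I'})$&$2\lambda-m^2a/2=-2\lambda$
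\end{tabular}
\end{center}
In the last three rows we may assume that the lengths are at most $2T$. There are $O(K^4)$ choices of grid points in every row but the second, and there the sum over lengths is geometric. This proves Eq.~(\ref{bad}).

We also need to control how much can happen in one cell. In a window of $N\le M^2$ steps, make a cut whenever the range of $S$ since the last cut reaches $h=\lceil8\sqrt N\rceil\le L$. By Markov's inequality and the strong Markov property, the number $\Gamma$ of pieces satisfies $\Pr(\Gamma>k)\le2^{-k}$. Splitting at $\Gamma=4K$ gives
\begin{equation}\label{Gam}
\av{\Gamma^21_A}\le\cE\quad\text{whenever}\quad\Pr(A)\le\cE .
\end{equation}

Order intervals by decreasing $X$, breaking ties lexicographically in $(s,t)$. A \emph{burst} is a regular interval $I=(s,t]$ with excess $y=X(I)-L>0$, such that every other high interval inside $(s-4T,t+a]$ is close to $I$ and comes after it in this order. Bursts depend on the arrivals alone, and they have two simple properties.

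First, different bursts are separated by more than $2T$. If a burst $I'\ne I$ with $t'\le t$ lay inside $(s-4T,t+a]$, the two would be close and each would precede the other. Hence $s'<s-4T$ and $t'<s-2T$.

Second, suppose that a high interval ends in a good cell. Among the high intervals ending within $10T$ of the cell, call the first in our order the \emph{leader}. If the leader has $X>L$, it is a burst. Otherwise no burst ends within $10T$ of the cell.

Let $\cR[\,\cdot\,]$ denote the expected sum of a quantity over bursts per unit time. By stationarity, it does not matter to which instant of a burst the quantity is assigned. We now show that
\begin{equation}\label{J}
J_1\equiv\cR[y]\sim me^{-K},\qquad J_2\equiv\cR[y^2]\sim e^{-K}.
\end{equation}

Consider the cycles of $Q_n$ between consecutive zeros. Let $\nu$ be their rate, $H$ the height of a cycle, and $-Z\in[-2,0]$ the total of $X$ over it. Wald's identity gives $\nu\av Z=m$. Let $\theta=2m+O(m^3)$ be the positive root of $\cosh\theta=e^{m\theta}$. Stop the martingale $e^{\theta X}$ when the cycle ends or first exceeds $L+x$. This gives
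\[
\av{1-e^{-\theta Z}}=\bigl[e^{\theta(L+x+O(1))}-O(1)\bigr]\Pr(H>L+x).
\]
Thus, uniformly in $x\ge0$, cycles with $H>L+x$ occur at the rate $\rho(x)\sim2m^2e^{-K-\theta x}$.

If such a cycle first peaks in a good cell, its rising part is high, and the leader is a burst with $y>x$. Different cycles give different bursts, since their rising parts are disjoint. Conversely, a burst with $y>x$ ending at a time $t$ in a good cell ends within a cycle with $H>L+x$. No earlier burst ends in that cycle, since the interval from its start to $t$ would then be high and longer than $2T$. A cell contains at most one burst end and at most $\Gamma$ first peaks of cycles higher than $L$. By Eqs.~(\ref{bad}) and (\ref{Gam}), it follows that
\[
\bigl|\cR[1_{y>x}]-\rho(x)\bigr|\le m^2\cE .
\]
Integration over $0\le x\le\lambda M$ with weights $1$ and $2x$ proves Eq.~(\ref{J}).

We turn to the lower bounds in (ii) and (iii). Take any rule with $\mu\le m$. Let $F_0=0$, $F_n-F_{n-1}=f_n=d_n-\mu$, and
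\[
v=\max_{1\le N\le T}\frac{\av{F_N^2}}N,\qquad
\bar F_n^u=\frac1u\sum_{k=0}^{u-1}F_{n+k}.
\]
Then $\sup_N\chi_N\ge Mv=2Lv/K$. By Eq.~(\ref{model}), at least $S(I)-L$ units are discarded in any interval $I$. For a burst and $0\le k<u$ this implies $F_{t+k}-F_{s-u+k}\ge y-mu$. Choose $u=\lceil\delta M^2\rceil$ with fixed $0<\delta<1$, average over $k$, multiply by $y$ and sum over bursts:
\begin{equation}\label{key}
\cR\bigl[y(\bar F_t^u-\bar F_{s-u}^u)\bigr]\ge(1-\delta-o(1))\,e^{-K}.
\end{equation}
Let $\Psi$ be the excess of the burst with $s-u\le0<t$, or zero if there is none. Since $\bar F^b_{n+1}-\bar F^b_n=(F_{n+b}-F_n)/b$, we have for every $b\ge1$
\begin{equation}\label{Psi}
\cR\bigl[y(\bar F_t^b-\bar F_{s-u}^b)\bigr]=\av{\Psi F_b}/b .
\end{equation}

For a causal rule take $b=u$ and $\delta=1/4$. As $F_u$ is determined by $\cG_u$, we may replace $\Psi$ by its conditional mean given $\cG_u$. Bursts with $t\le u$ contribute at most $\sqrt{uJ_2}$ to the norm of this conditional mean. A burst with $s\le u<t$ has $y\le Q_u+X_u^*-L$. Its conditional mean is thus at most $(M/2)\psi(2mQ_u-K)$, where $\psi(x)=e^x$ for $x\le0$ and $\psi(x)=1+x$ for $x>0$. The tail bound for $Q_u$ gives
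\[
\av{\psi^2(2mQ_u-K)}\le e^{-K}\!\int_{-\infty}^\infty\!\psi^2(x)e^{-x}dx=6e^{-K}.
\]
By the Cauchy--Schwarz inequality, Eqs.~(\ref{key}) and (\ref{Psi}) yield
\[
\tfrac34e^{-K}\le(1+\sqrt6+o(1))\sqrt{ve^{-K}} .
\]
Hence $v\ge e^{-K}/22$ for large $K$, which completes (ii). Only the window $N=u\simeq(L/K)^2$ was used.

A rule with lookahead can spread its response to a burst over many time scales, and we must combine them all. Let $\zeta_n$ be jointly stationary with $f_n$, let $u\le b\le T$, and suppose that $\|\zeta_1+\dots+\zeta_N\|^2\le jN$ for $N\le b$. We claim that
\begin{equation}\label{log}
\bigl|\av{\zeta_0(\bar F_0^u-\bar F_0^b)}\bigr|
\le\sqrt{vj}\,\Bigl[\frac1\pi\ln\frac bu+C\Bigr].
\end{equation}
This is a stationary counterpart of the logarithmic Sobolev embedding inequalities of Ref.~\cite{BW}.

To prove it, represent the unitary time shift by $z=e^{i\omega}$, $|\omega|\le\pi$. Then $\bar F_0^u-\bar F_0^b$ results from applying the polynomial $p(z)/(z-1)^2$ to $f_1$, where
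\[
p(z)=\frac{z^u-1}u-\frac{z^b-1}b,\quad
|p|\le\min\Bigl\{b\omega^2,\,|\omega|+\frac2b,\,\frac4u\Bigr\}.
\]
Put $\sigma_N=|z^N-1|^2$. The Fourier series $\sum_{N\ge1}\sigma_N/N^2=\pi|\omega|-\omega^2/2$ and the bound $\sigma_N\le\min(N^2\omega^2,4)$ give
\[
\sum_{u<N\le b}\frac{\sigma_N}{N^2}\ge\pi|\omega|-2u\omega^2-\frac4b .
\]
Also, $n^{-2}\sum_{N\le n}\sigma_N\ge c\min(n\omega^2,1/n)$. For $n|\omega|\le\pi$ this holds term by term, and otherwise the sum is at least $2n+1-\pi/|\omega|\ge n$. Consider separately $|\omega|\le1/b$, $1/b<|\omega|<1/u$ and $|\omega|\ge1/u$. In each range we find $|p|\le\sum_{N\le b}\alpha_N\sigma_N$, where
\[
\alpha_N=\frac{1_{N>u}}{\pi N^2}+\frac{C\,1_{N\le u}}{u^2}+\frac C{b^2}.
\]
The integral of $\sigma_N/\sigma_1$ against the spectral measure of a sequence is the mean square of its sum over $N$ steps. The Cauchy--Schwarz inequality for spectral measures therefore bounds the left side of Eq.~(\ref{log}) by $\sqrt{vj}\sum_NN\alpha_N$, which proves the claim.

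Now take $b=\lfloor\varepsilon T\rfloor$ with fixed $0<\varepsilon\le1/4$. Let $\zeta_n^+$ be the excess of the burst with $t=n$, and $\zeta_n^-$ that of the burst with $s-u=n$, each being zero if there is no such burst. Since $\av{\Psi^2}\le2TJ_2$, Eq.~(\ref{Psi}) shows that the left side of Eq.~(\ref{key}) equals
\begin{equation}\label{split}
\av{(\zeta_0^+-\zeta_0^-)(\bar F_0^u-\bar F_0^b)}+O\bigl(\sqrt{vJ_2}\bigr).
\end{equation}
The nonzero values of $\zeta^+-\zeta^-$ are more than $b$ apart, so Eq.~(\ref{log}) applies with $j=2J_2$. As $\ln(b/u)=\ln K+O(1)$ and $\delta$ is arbitrary, every rule satisfies
\begin{equation}\label{low}
v\ge(1-o(1))\frac{\pi^2e^{-K}}{2\ln^2K}.
\end{equation}

For $\tau<1$ this bound doubles, because the start of a burst cannot be recognized in time. Take $\varepsilon=(1-\tau)/4$ and $r=W+b+u\le(1-2\varepsilon)T$. In Eq.~(\ref{split}) we may replace $\zeta^-_n$ by its conditional mean $\zeta'_n$ given $\cG_{n+r}$. By Eq.~(\ref{reg}), a burst with $n\le s-u\le n+b$ has $t>n+r$ and $X(s,n+r]\le(1-2\varepsilon+\gamma)L$. It therefore requires $X^*_{n+r}>\varepsilon L$. Thus the conditional mean of $\zeta_n^-+\dots+\zeta_{n+b}^-$ given $\cG_{n+r}$ is at most $\lambda Me^{-\varepsilon K}$. Using $\av{\zeta_n'\zeta_k'}=\av{\zeta_n'\zeta_k^-}$ for $k\ge n$, we get for $N\le b$
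\[
\|\zeta_1'+\dots+\zeta_N'\|^2\le2NJ_1\lambda Me^{-\varepsilon K}=o(J_2)N .
\]
By Eq.~(\ref{log}), the contribution of $\zeta^-$ is $o(\sqrt{vJ_2}\ln K)$. For $\zeta^+$ alone we have $j=J_2$, so the right side of Eq.~(\ref{low}) is doubled. This proves the lower bounds in (iii).

It remains to construct rules that attain them. We discard at evenly spaced ticks of a clock (spacing out discards is an idea of Ref.~\cite{FJ}) and distort the clock near each burst. The distortion is a truncated logarithm, the usual test function for critical Sobolev embeddings \cite{Moser}. Put $w=T/\lambda$ and $\Lambda=\ln(w/2a)\sim\ln K$. Let $g(k)$ be the average over $|x-k|\le1/2$ of
\[
\min\bigl\{1,\max\{0,\Lambda^{-1}\ln(w/|x|)\}\bigr\}.
\]
Then $g(k)=1$ for $|k|\le a$, $g(k)=0$ for $|k|>w+1$, and $\sum_kg(k)^2\le4w/\Lambda^2$. Neither truncation nor averaging increases the square norm of increments, so that
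\begin{equation}\label{g}
\sum_k[g(k+N)-g(k)]^2\le\int_{-\infty}^{\infty}\frac{\ln^2|1+N/x|}{\Lambda^2}dx=\frac{\pi^2N}{\Lambda^2}.
\end{equation}
The last equality holds because $\pi^{-1}\ln|1+N/x|$ is the Hilbert transform of the indicator of $[-N,0]$. Define
\[
Y_n=\sum_{\text{bursts}}y\,\bigl[\beta g(n-t)-(1-\beta)g(n-s)\bigr],
\]
with $\beta=1$ for $\tau<1$ and $\beta=1/2$ for $\tau>1$. A burst is determined by the arrivals up to time $t+a$. Computing $Y_n$ therefore needs lookahead $o(T)$ in the first case and $(1+o(1))T$ in the second.

The peaks in $Y$ do not overlap. Its values lie in an interval of length $\lambda M$, and $|Y_n-Y_{n-1}|\le\lambda M/(2a\Lambda)\le m$. Uniformly in $N$,
\begin{equation}\label{VY}
\begin{gathered}
\|Y_N-Y_0\|^2\le(1+o(1))\,v_0N,\\
v_0=[\beta^2+(1-\beta)^2]\,\pi^2e^{-K}/\ln^2K .
\end{gathered}
\end{equation}
For $N\le T/2$ at most one peak contributes to $Y_N-Y_0$, and we use Eqs.~(\ref{J}) and (\ref{g}). For $N>T/2$ we use $4\av{Y_0^2}\le16J_2w/\Lambda^2=o(v_0T)$. Since $\Pr(Y_1\ne Y_0)\le CT\,\cR[1]$, we also have
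\begin{equation}\label{VY2}
\|Y_N-Y_0\|^2\le CKe^{-K}(mN)^2 .
\end{equation}

The clock is $c_n=n+\lfloor MY_n\rfloor+U$, where $U$ is uniform on $\{0,\dots,M-1\}$ and independent of the arrivals. It advances by $0$, $1$ or $2$ per step. Place a \emph{mark} at $n$ when $\lfloor c_n/M\rfloor>\lfloor c_{n-1}/M\rfloor$. Marks have rate $m$ and are at least $(M-1)/2$ apart, and
\begin{equation}\label{marks}
\#\{\text{marks in }(s,t]\}>m(t-s)+Y_t-Y_s-1 .
\end{equation}
A mark at $n$ causes a \emph{planned} discard at the first arrival in $[n,n+M/4]$. If there is none, the mark is \emph{void}. Tail drop is applied to the remaining input. This defines the rule.

To see that it has a stationary queue, let $R=\lceil K\rceil^2M^2$, and call a run of more than $M/4$ steps without arrivals a \emph{pause}. A block of $R$ steps is \emph{draining} if it contains no pause and has $X\le-2L$. This fails with probability at most $e^{-K^2/8}+R\,2^{-M/4}\le e^{-K^2/9}$, independently for disjoint blocks. By Eq.~(\ref{marks}), the sum $S$ minus the planned discards over a draining block is at most $-2L+\lambda M+2<-L$. Even a full buffer then empties, and by monotonicity all initial states merge. The queue is thus a stationary function of the past arrivals and marks.

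Next we show that overflows are rare. Suppose that a cell is good, that the preceding $R$ steps are draining, and that these steps and the cell together contain no pause. The complementary event $A$ has probability at most $\cE$. Suppose that an overflow occurs at a time $t$ in the cell, and let $s<t$ be the last time with $\ell_s=0$. There is no pause in $(s,t]$ and $t$ is an arrival, so every mark in $(s,t]$ causes a discard there. Hence $S(s,t]$ exceeds the number of these marks by at least $L+1$, and Eq.~(\ref{marks}) gives
\begin{equation}\label{contr}
X(s,t]-L>Y_t-Y_s\ge-\lambda M .
\end{equation}
So $(s,t]$ is high and close to the leader. If the leader is a burst, then $Y_t-Y_s=y\ge X(s,t]-L$. If it is not, then $Y_t=Y_s=0$ and $X(s,t]\le L$. Both cases contradict Eq.~(\ref{contr}), so overflows in the cell occur only on $A$.

Each of the $\Gamma$ pieces defined before Eq.~(\ref{Gam}) contains at most $h$ overflows. Indeed, the queue cannot be reflected at $0$ between two overflows in the same piece, as that would require a range greater than $L$. The overflows are then bounded by a rise of $S$ within the piece. By Eq.~(\ref{Gam}), the number of overflows in $N\le M^2$ steps has mean square at most $\cE N$, and their rate is at most $m\cE$. The same holds for void marks, since the probability of one at a given time is at most $2^{-M/4}$. In particular, $|\mu/m-1|\le\cE$. The triangle inequality extends the mean square bound to $N\le R$.

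For longer windows, let $Z_j$ count the overflows (or the void marks) in the $j$th block of $R$ steps. As $M$ divides $R$, the mean of $Z_j$ given $U$ does not depend on $U$. Planned discards and void marks depend only on $U$ and on arrivals within distance $R$. For $j\ge4$, compute $Z_j'$ by restarting the queue empty at the beginning of block $3$. Given $U$, it is independent of $Z_0$. It equals $Z_j$ if any of the blocks $3,\dots,j-1$ is draining. All these counts have fourth moments at most $K^CM^4$, by the bounds in the preceding paragraph. H\"older's inequality gives
\[
|\Cov(Z_0,Z_j)|\le K^CM^2e^{-(j-3)K^2/36}.
\]
Summing over $j$, we conclude that overflows and void marks have variance at most $\cE N=o(v_0N)$ for \emph{all} $N$.

Finally, consider the planned discards. A window of $N\le M/5$ steps contains at most one, so their variance is at most $mN$. For $N>M/5$, their number differs from that of the marks by the void marks and by at most one waiting mark at each end. Given the arrivals, a mark falls at a specified time with probability at most $2m$. A mark is therefore waiting with probability at most $2m\sum_{k\ge1}2^{-k}=2m=o(mN)$, and both corrections are negligible.

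Given the arrivals, the number of marks is an unbiased rounding of $m(c_N-c_0)$ to a neighboring integer. Hence
\[
\Var(\text{marks})\le\min(mN,\tfrac14)+(\|Y_N-Y_0\|+m)^2 .
\]
For $mN\le K$ this is at most $(1+o(1))mN$, by Eq.~(\ref{VY2}). For $mN>K$ it is at most $o(mN)+(1+o(1))v_0N$, by Eq.~(\ref{VY}). Altogether, $\sup_N\chi_N\le(1+o(1))\max\{1,Mv_0\}$. Since $Mv_0=C_\tau\Xi/\ln^2K$, this completes the proof of (iii).

The lower bounds in (ii) and (iii) did not use the restriction that one unit is discarded at a time, or only at an arrival. They hold for any nonnegative integers $d_n$ in Eq.~(\ref{model}), and so cover rules that discard whole packets or remove data already in the queue. We have not determined the exact constant for causal rules, nor the behavior at $\tau=1$. We have also kept the arrivals independent, so senders that react to losses are outside the present model.

In conclusion, the critical fluctuations of losses in a random-walk buffer survive every stationary discarding rule whose mean loss rate is within a constant factor of that of tail drop. Raising the mean by a factor $\kappa\ln L$, with $0<\kappa\le1$, lowers the exponent of the optimal compressibility from $1$ to $1-\kappa$. Independent early discards are then optimal among causal rules up to a constant factor, and even complete knowledge of future traffic improves on them by a factor of order $(\ln\ln L)^2$ at most.

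\end{document}
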